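\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Uad}{U^{\mathrm{ad}}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\scal}[2]{\langle#1,#2\rangle}

\title{Stochastic Programming with a Probability Constraint\\ and No Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Arrow-Hurwicz algorithm for minimizing a convex cost under the constraint that a probability of failure be at most $p$. The Lagrangian of such a problem is generally not convex and may have no saddle point. We ask whether the unmodified algorithm nevertheless finds the solution from every starting point, and we show that it does when $p$ is small enough. Suppose that the probability of failure is convex in the region where it is at most $p_0$, and that it has no infeasible stationary point. Under a mild strictness assumption, the risk below which the mean dynamics always converges, whatever the dimension, the cost and the ratio of the step sizes, is $2p_0^{3/2}+\OO(p_0^2)$. Periodic trajectories show that both the exponent and the constant are sharp. For Gaussian noise and a jointly convex failure condition, every confidence level above $7/8$ is sufficient. Under the same sufficient conditions, the stochastic algorithm converges almost surely to a global solution, with convolution as well as finite difference gradient estimates, and with no truncation of the multiplier.
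\end{abstract}

\begin{description}
\item[Keywords.] Probability constraints, Arrow-Hurwicz algorithm, duality gap, global convergence, stochastic approximation
\end{description}

\section{Introduction}

\subsection{Duality under a Probability Constraint}
Let $u$ be a decision, $\xi$ a random vector, $j(u,\xi)$ a cost, and $\theta(u,\xi)$ a quantity which causes a failure when it exceeds a threshold $\alpha$. With $J(u)=\EE\, j(u,\xi)$ and $P(u)=\PP\big(\theta(u,\xi)\le\alpha\big)$, we consider the problem
\begin{equation}\label{eq-pb}
\min_{u\in\Uad}J(u)\quad\text{s.t.}\quad P(u)\ge\pi\,,
\end{equation}
where $\pi$ is the confidence level and $p=1-\pi$ is the accepted risk. Its Lagrangian is
\[
L(u,\lambda)=J(u)+\lambda\big(\pi-P(u)\big)\,.
\]
Andrieu, Cohen and V\'azquez-Abad \cite{ACV} proposed to solve \eqref{eq-pb} with the stochastic Arrow-Hurwicz algorithm, which descends $L$ in $u$ and ascends it in $\lambda$, using one sample of $\xi$ per iteration. They built two estimates of $\nabla P$ for that purpose and analyzed local convergence.

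They also pointed out a structural difficulty. A probability is bounded, so it flattens far from the feasible set, and $L(\cdot,\lambda)$ acquires a second valley near the unconstrained minimizer of $J$. In their scalar Gaussian example, the trajectories that fall into this valley stay there while the multiplier grows. They regard a saddle point of $L$ as a prerequisite of the method, and suggest augmented Lagrangians when there is none.

\subsection{Saddle Point vs.\ Small Risk}
If $P$ has no stationary point in the second valley, a large enough multiplier eventually expels the trajectory from it. The question raised here is what happens next. The trajectory enters the feasible set with a multiplier which is far too large. The multiplier then decreases, it may undershoot, and the trajectory may fall back into the valley. \emph{Can this go on forever?}

We show that the confidence level alone can rule it out. The reason is specific to probability constraints: since $P\le1$, the multiplier cannot decrease faster than $p$. Assume that $P$ is concave in a ``convex zone'' $\{P\ge\pi_0\}$, where $\pi_0=1-p_0<\pi$. When $p$ is small, each excursion outside this zone is followed by a long stay inside. A trajectory which is to leave the zone again must keep a minimal speed during that whole stay, and for small $p$ it cannot.

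\subsection{About this Paper}
Our main result concerns the ODE associated with the algorithm. Call $p_c(p_0)$ the risk below which all its trajectories converge to a global solution, for all problems satisfying the assumptions of \S\ref{sec-ass}. We prove that
\begin{equation}\label{eq-main}
p_c(p_0)\ge\frac{p_0^2}{1+2p_0}\quad\text{for all }p_0\,,\qquad
p_c(p_0)=2p_0^{3/2}+\OO(p_0^2)\quad\text{as }p_0\to0\,.
\end{equation}
No saddle point is assumed, and no convexity is required outside the convex zone.

In \S\ref{sec-analysis}, we review earlier work and study the dynamics in the convex zone. In \S\ref{sec-obst}, we describe two obstacles: the absence of saddle points at every confidence level, and the periodic trajectories which give the upper bound on $p_c$. Section~\ref{sec-ode} proves the lower bounds, and \S\ref{sec-sto} extends them to the stochastic algorithm of \cite{ACV}. Gaussian constraints are treated in \S\ref{sec-gauss}, which ends with the scalar example just mentioned.

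\section{Analysis of the Problem}\label{sec-analysis}

\subsection{Review of Known Results}
For strictly convex programs, the convergence of the Arrow-Hurwicz ODE is classical \cite{AHU}; see \cite{FP,CMC} for the treatment of projections. The closest work to ours is that of Cherukuri, Gharesifard and Cort\'es \cite{CGC}. They obtain local stability from local convexity. They also obtain global results beyond the convex-concave case, for instance for strongly quasiconvex-quasiconcave functions with a constant mixed derivative, which excludes a Lagrangian with two valleys. Without such assumptions, descent-ascent dynamics may have limit cycles \cite{GLWM}.

Nonconvex constraints are therefore usually handled by changing the algorithm. A proximal convexification yields local guarantees in \cite{VC}. Proximal and bundle methods reach global solutions of programs with hidden convexity in \cite{FHLW}. For probability constraints, cost and constraint are interchanged in \cite{KL}. We are not aware of an earlier global convergence theorem for the plain algorithm applied to \eqref{eq-pb} in the presence of a duality gap.

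It is well known that high confidence levels improve the \emph{geometry} of \eqref{eq-pb}. Gaussian distribution functions are concave for large arguments \cite{Pre}, and many feasible sets are convex for $\pi$ close to one \cite{HS,AM}. This does not produce a saddle point, as \S\ref{sec-gap} shows. Our thresholds concern the \emph{dynamics}, whose trajectories also visit the region where convexity is lost.

\subsection{Mathematical Approach}
\subsubsection{Assumptions and Associated ODE}\label{sec-ass}
Throughout the paper, $0<\pi_0<\pi<1$ and
\[
p=1-\pi\,,\qquad p_0=1-\pi_0\,,\qquad d=\pi-\pi_0=p_0-p\,.
\]
The convex zone is $Z=\{u\in\Uad: P(u)\ge\pi_0\}$. We use the following assumptions.
\begin{description}
\item[(H1)] $\Uad\subset\RR^n$ is compact and convex. The functions $J$ and $P$ extend to a neighborhood of $\Uad$ with Lipschitz gradients. On $\Uad$, $0\le P\le1$ and $\max P>\pi$.
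\item[(H2)] $Z$ is convex, $J$ is convex on $Z$, and $P$ is concave on $Z$.
\item[(H3)] Either $J$ is strictly convex on $Z$, or $P$ is constant on every segment of $Z$ on which it is affine.
\item[(H4)] If $u\in\Uad$ and $P(u)\le\pi$, then $\scal{\nabla P(u)}{v-u}>0$ for some $v\in\Uad$.
\end{description}
Assumption \textbf{(H3)} excludes the undamped oscillations which already occur in linear programming. Assumption \textbf{(H4)} only serves to keep the multiplier bounded.

Let $x=(u,\lambda)$ and $\XX=\Uad\times\RR_+$, and let $\mathcal N(x)$ be the normal cone to $\XX$ at $x$. The ODE of the algorithm is
\begin{equation}\label{eq-ode}
\dot x=-\Psi(x)-\nu\,,\quad \nu\in\mathcal N(x)\,,\qquad
\Psi(x)=\big(\nabla J(u)-\lambda\nabla P(u),\,P(u)-\pi\big)\,.
\end{equation}
If the dual step is $\rho$ times the primal one, replacing $(J,\lambda,t)$ by $(J/\sqrt\rho,\lambda/\sqrt\rho,t\sqrt\rho)$ leads back to \eqref{eq-ode} and preserves the assumptions. Our convergence results thus hold for every $\rho>0$.

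The field $\Psi$ is Lipschitz on bounded subsets of $\XX$, and $\lambda(t)\le\lambda(0)+t$. By the theory of Lipschitz perturbations of maximal monotone operators \cite[Chap.~III]{Bre}, each initial point in $\XX$ determines a unique locally Lipschitz solution on $[0,\infty)$, which depends continuously on that point.

For almost every $t$, the function $s\mapsto\scal{\nu_u(t)}{u(s)}$ is differentiable and maximal at $s=t$. Hence $\scal{\nu_u}{\dot u}=0$, and likewise $\nu_\lambda\dot\lambda=0$. It follows that, almost everywhere, $\|\dot x\|\le\|\Psi(x)\|$ and
\begin{equation}\label{eq-L}
\frac{\mathrm d}{\mathrm dt}L(x)=\dot\lambda^2-\|\dot u\|^2\,.
\end{equation}
Moreover $\dot\lambda\ge\pi-P(u)$, with equality unless $\dot\lambda=0$. Therefore
\begin{equation}\label{eq-range}
-p\le\dot\lambda\le d\quad\text{if }u\in Z\,,\qquad d\le\dot\lambda\le\pi\quad\text{if }u\notin Z\,.
\end{equation}

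\subsubsection{Behavior in the Convex Zone}
Let $S$ be the set of equilibria of \eqref{eq-ode}. We say that a trajectory \emph{converges} if it tends to a point of $S$. The first lemma adapts the usual invariance argument \cite{CMC,CGC}.

\begin{lemma}\label{lem-zone}
Assume \emph{\textbf{(H1)}--\textbf{(H3)}}.
\begin{enumerate}
\item[(i)] $S$ is nonempty and compact, and $u^\sharp$ is a global solution of \eqref{eq-pb} for every $(u^\sharp,\lambda^\sharp)\in S$.
\item[(ii)] The distance between two trajectories does not increase while both lie in $Z\times\RR_+$.
\item[(iii)] A trajectory with $u(t)\in Z$ for all large $t$ converges.
\item[(iv)] There is $\delta_0>0$ such that, once a trajectory is within $\delta_0$ of $S$, its distance to $S$ does not increase and it converges.
\end{enumerate}
\end{lemma}

\begin{proof}
Restricting \eqref{eq-pb} to $Z$ does not change the feasible set, and gives a convex program satisfying Slater's condition. Its Kuhn-Tucker pairs form a nonempty compact set. This set is $S$, because $Z$ and $\Uad$ coincide near each feasible point. This proves (i).

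For $u,u'\in Z$, let $D(u,u')=P(u)+\scal{\nabla P(u)}{u'-u}-P(u')\ge0$. Then
\begin{equation}\label{eq-mono}
\scal{\Psi(x)-\Psi(x')}{x-x'}=\scal{\nabla J(u)-\nabla J(u')}{u-u'}+\lambda D(u,u')+\lambda'D(u',u)\,.
\end{equation}
The three terms are nonnegative and $\mathcal N$ is monotone, whence (ii).

A trajectory as in (iii) is bounded, since its distance to any $x^\sharp\in S$ is eventually nonincreasing. Consider a second trajectory, issued from one of its cluster points. It stays in $Z\times\RR_+$ at a constant distance from $x^\sharp$, so the three terms of \eqref{eq-mono}, with $x'=x^\sharp$, vanish along it. Whenever $\lambda>0$, the function $P$ is thus affine on $[u,u^\sharp]$, and either alternative of \textbf{(H3)} gives $P(u)=P(u^\sharp)\ge\pi$. Hence $\lambda$ is nonincreasing along the second trajectory, and $\int\dot\lambda^2<\infty$. By \eqref{eq-L}, $\int\|\dot x\|^2<\infty$, so its cluster points are equilibria. They are also cluster points of the first trajectory, which then converges by (ii).

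For (iv), choose $\delta_0$ such that $P>\pi_0$ within $2\delta_0$ of $S$, and apply (ii) and (iii).
\end{proof}

The speed of a monotone flow does not increase \cite{Bre}, a fact used for primal-dual dynamics in \cite{FP}. Here the speed also bounds the violation of the constraint. This has the following consequence.

\begin{lemma}\label{lem-speed}
Under \emph{\textbf{(H1)}--\textbf{(H3)}}, a trajectory which does not converge satisfies
\begin{equation}\label{eq-speed}
\|\dot u\|^2+\dot\lambda^2\ge d^2\quad\text{for almost every }t\,.
\end{equation}
\end{lemma}

\begin{proof}
Since $\dot\lambda\ge\pi-P(u)$, we have, for every $t$,
\begin{equation}\label{eq-viol}
\pi-P\big(u(t)\big)\le\liminf_{\delta\downarrow0}\|x(t+\delta)-x(t)\|/\delta\,.
\end{equation}
Suppose that $\|\dot x(t_0)\|=s<d$ for some $t_0$. Then $P(u(t_0))\ge\pi-s>\pi_0$. Let $t_1$ be any time such that $P(u)>\pi_0$ on $[t_0,t_1]$. For small $\delta$, Lemma~\ref{lem-zone}(ii) applies to $x(\cdot)$ and $x(\cdot+\delta)$ on this interval, and \eqref{eq-viol} yields $P(u(t_1))\ge\pi-s$. By continuity, $P(u)$ never reaches $\pi_0$ after $t_0$. The trajectory then converges by Lemma~\ref{lem-zone}(iii).
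\end{proof}

\section{Structural Obstacles to Convergence}\label{sec-obst}

\subsection{The Absence of a Saddle Point}\label{sec-gap}
The scalar example of \cite[\S3.1]{ACV} is
\begin{equation}\label{eq-ex}
\min_{u}\tfrac12(u-1)^2\quad\text{s.t.}\quad\PP(u\le\xi)\ge\pi\,,
\end{equation}
where $\xi$ is normal with mean $-2$ and standard deviation $0.1$, and $\pi=0.7$. Its only Kuhn-Tucker pair is $(u^\sharp,\lambda^\sharp)\approx(-2.052,\,0.878)$. This is not a saddle point, since $L(u^\sharp,\lambda^\sharp)\approx4.66$ whereas $L(1,\lambda^\sharp)\le\pi\lambda^\sharp<0.62$.

The same phenomenon occurs at any level $\pi<1$. Indeed, when the standard deviation tends to zero, $\lambda^\sharp\to0$ while $J(u^\sharp)\to9/2$. So no condition on $\pi$ and $\pi_0$ alone can restore a saddle point.

\subsection{Periodic Trajectories}
By Lemma~\ref{lem-zone}, the set $S$ is locally attracting as soon as $\pi>\pi_0$. Global convergence is another matter, even under \textbf{(H4)}.

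\begin{theorem}\label{th-cycle}
If
\begin{equation}\label{eq-cycle}
p>\frac{2d^{3/2}}{\sqrt{\pi_0}}+\frac{d^2}{\pi_0}\,,
\end{equation}
there is a problem in dimension $5$, with $J$ and $P$ of class $C^\infty$, which satisfies \emph{\textbf{(H1)}--\textbf{(H4)}} and for which \eqref{eq-ode} has a nonconstant periodic solution.
\end{theorem}

Any function $P:\Uad\to[0,1]$ is a probability function: take $\theta(u,\xi)=\xi-P(u)$, $\alpha=0$ and $\xi$ uniform on $[0,1]$. We may thus draw the trajectory first and define $P$ afterwards. The trajectory crosses a long plateau $\{P=1\}$ at a speed slightly above $d$, and falls to $P\approx0$, where the multiplier builds up. It then travels back at a level slightly below $\pi_0$.

\begin{proof}
Let $V=\sqrt{d\pi_0}$. Condition \eqref{eq-cycle} reads $V(V+d)/\pi_0<pV/d-d$. Choose $A$ such that $\pi A$ lies strictly between these two numbers. By continuity, there are $c<\pi_0$, $w>\pi-c$ and $0<\eta<\min(c,w/2)$, close to $\pi_0$, $d$ and $0$ respectively, such that
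\begin{subequations}
\begin{align}
(\pi-\eta)(c-\eta)A&>V(V+w)+\eta w\,,\label{eq-par-a}\\
p(V-\eta A)/w&>\pi A+\pi-c\,.\label{eq-par-b}
\end{align}
\end{subequations}
Fix also $c<c_1<c_2<\pi_0$.

\smallskip\noindent\emph{Step 1: crossing the convex zone.}
For a scalar variable $q$, the cost $-wq$ and a probability $f(q)$, the ODE is $\dot q=w+\lambda f'(q)$, $\dot\lambda=\pi-f(q)$, with the projection at $\lambda=0$. We first build a smooth nonincreasing $f$ on $[0,\infty)$, joining the constant $1$ smoothly at $0$, such that:
\begin{itemize}
\item $f''<0$ wherever $c\le f<1$;
\item $f$ equals a constant $s_1\in(0,\eta)$ on some half-line $[b,\infty)$;
\item the solution issued from $(q,\lambda)=(0,0)$ reaches $b$, with $\dot q>0$ all along.
\end{itemize}
This solution has $\lambda=0$ and $\dot q=w$ until $f=\pi$. If $f$ had slope $-1$ from there on, we would have $\dot q=w\cos t$ and $f(q)=\pi-w\sin t$ after a further time $t$. As $w>\pi-c$, the level $c$ would be crossed with $0<\dot q<w$. This remains true for a nearby profile with $f''<0$, which we retain down to the level $c$.

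Beyond that level, we prescribe a smooth continuation $\dot q(t)\in(0,w]$, we solve $\lambda\ddot\lambda=\dot q(w-\dot q)$, and we define $f(q(t))=\pi-\dot\lambda(t)$. Then $\lambda f'=\dot q-w$, as required. If $\dot q$ stayed in a compact subset of $(0,w)$, then $\dot\lambda$ would increase without bound, for otherwise $\lambda=\OO(t)$ and $\ddot\lambda$ would not be integrable. So we can wait until $\dot\lambda=\pi-\eta$, and then bring $\dot q$ to $w$ so quickly that $\dot\lambda$ ends below $\pi$. This gives $s_1$ and $b$.

For a length $R$ to be fixed in Step 2, put $f=1$ on $[-R,0]$ and $f=c$ on $(-\infty,-R-1]$. Join these two parts by a smooth increasing profile with $f''<0$ wherever $c_1\le f<1$. A solution issued from $(-R-2,\lambda_{\rm in})$ has $\dot q\ge w$ until it reaches $-R$. Its multiplier then decreases at rate $p$ as long as it is positive and $q\le 0$. Hence, if
\begin{equation}\label{eq-reset}
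pR/w\ge\lambda_{\rm in}+2/w\,,
\end{equation}
this solution passes through $(0,0)$. It then reaches $q=b+1$ with a multiplier $\lambda_{\rm out}>0$ which depends neither on $R$ nor on $\lambda_{\rm in}$.

\smallskip\noindent\emph{Step 2: the way back.}
Let $v=(q,y,z)\in\RR\times\RR^2\times\RR$ and $J_0(v)=-wq+Mz^2$, with $M$ large. We construct an arc $v(t)$, $0\le t\le T$, from $(b+1,0,0)$ to $(-R-2,0,0)$, together with the values $s(t)\in[s_1,c]$ of the probability along it. With $\dot\lambda=\pi-s$ and $\lambda(0)=\lambda_{\rm out}$, we require that
\begin{equation}\label{eq-energy}
\|\dot v\|^2+\scal{\nabla J_0(v)}{\dot v}=\lambda\dot s\,.
\end{equation}
In terms of $\zeta=z\sqrt M$, this is
\[
\|\dot y\|^2=\sigma-\dot\zeta^2/M\,,\qquad\text{where}\quad\sigma=\lambda\dot s+\dot q(w-\dot q)-\frac{\mathrm d}{\mathrm dt}\zeta^2\,.
\]
Let $N$ be large. We choose $\dot q$, $s$ and $\zeta$ in three stages, in which all prescribed transitions are monotone and $C^\infty$.
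\begin{enumerate}
\item \emph{Duration $AN$, with $s=s_1$.} During the first unit of time, $\zeta=0$ and $\dot q$ goes from $w$ to $\eta$, where it stays. Then $\zeta$ rises to $1$, slowly enough to keep $\sigma>0$.
\item \emph{Duration $N$.} During the first unit of time, $s$ rises to $c$, where it stays. During the second, $\dot q$ goes to $-V$. It stays there until the last unit, during which it returns to $\eta$. In this stage, $\zeta$ is defined by the equation $\sigma=\eta(w-\eta)$. Thus $\zeta^2$ first increases by at least $(\pi-\eta)(c-\eta)AN$, and then decreases at a rate at most $V(V+w)+\eta w$. By \eqref{eq-par-a}, it remains positive.
\item \emph{Duration $2$.} First $\zeta$ decreases to $0$, which can only increase $\sigma$. Then $\dot q$ rises to $w$.
\end{enumerate}
Near $t=0$ and $t=T$, we take $w-\dot q$ to be the square of a smooth function which is positive in $(0,T)$ and vanishes to infinite order at the end point. Then $\sqrt\sigma$ is smooth, positive on $(0,T)$, and flat at both ends. Since $\zeta$ has compact support in $(0,T)$, the same holds for $(\sigma-\dot\zeta^2/M)^{1/2}$ when $M$ is large. We let $y$ travel at this speed exactly once around a circle through the origin, of suitable radius. Then \eqref{eq-energy} holds.

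Define $R$ by $q(T)=-R-2$, and put $\lambda_{\rm in}=\lambda(T)$. We have
\[
R=(V-\eta A)N+\OO(1)\,,\qquad\lambda_{\rm in}\le(\pi A+\pi-c)N+\OO(1)\,,
\]
so \eqref{eq-par-b} gives \eqref{eq-reset} for large $N$. The motion of Step 1 along the $q$-axis, followed by the return arc, is therefore periodic in $(v,\lambda)$. Its image $\Gamma\subset\RR^4$ is a smooth embedded closed curve, because $y$ is injective and nonzero on $(0,T)$.

\smallskip\noindent\emph{Step 3: the probability function.}
On the return arc, let $g=(\dot v+\nabla J_0)/\lambda$. On the axial part of $\Gamma$, let $s=f(q)$ and $g=(f'(q),0,0)$. Both $s$ and $g$ are smooth on $\Gamma$. The motion solves the ODE for any probability which has value $s$ and gradient $g$ on $\Gamma$. Near $\Gamma$, such a function is
\[
P_\Gamma(v)=s(\gamma)+\scal{g(\gamma)}{v-\gamma}\,,
\]
where $\gamma$ is the point of $\Gamma$ nearest to $v$. Indeed, its normal derivatives are the right ones by construction, and so is its tangential derivative by \eqref{eq-energy}.

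Let $Q(v)=f(q)-K(\|y\|^2+z^2)$, with $K$ so large that the closure of $\Omega_1=\{Q>c_1\}$ misses the return arc. The function $Q$ is concave on the convex set $\Omega_1$, and it has value $s$ and gradient $g$ on $\Gamma\cap\Omega_1$. Put $C=\{Q\ge c_2\}$. Let $\Omega_2$ be an open neighborhood of $\Gamma\setminus\Omega_1$, disjoint from $C$, on which $0<P_\Gamma<c_2$. Let $\Omega_3$ be the complement of $\Gamma\cup C$. Glue $Q$, $P_\Gamma$ and the constant $c$ by a partition of unity subordinate to $\Omega_1,\Omega_2,\Omega_3$. The resulting smooth function $P_0$ has value $s$ and gradient $g$ on $\Gamma$. It equals $Q$ near $C$, and $0<P_0<c_2$ outside $C$.

\smallskip\noindent\emph{Step 4: removing stationary points.}
Let $B$ be a closed ball containing $\Gamma\cup C$ in its interior. Extending $f$ concavely from a neighborhood of $\{f\ge c_2\}$ gives a smooth concave function $\widetilde Q$ on $\RR^4$, equal to $Q$ near $C$, with $\{\widetilde Q\ge c_2\}=C$. For some $\delta\in(0,c_2)$, every point of $B$ satisfies $P_0=\widetilde Q$ or $P_0\le c_2-\delta$. Take a smooth $\chi$ such that $\chi(t)=t$ for $t\ge c_2$, while $0<\chi'<1$ and $\chi>c_2-\delta$ on $(-\infty,c_2)$. Then $P_1=\chi\circ\widetilde Q$ satisfies $P_0<P_1<c_2$ on $B\setminus C$. On $\Uad=B\times[0,1]$, define
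\[
P(v,\omega)=(1-\omega)P_0(v)+\omega P_1(v)\,,\qquad J(v,\omega)=J_0(v)+\omega\max_t\lambda(t)\,.
\]
Along the periodic motion, $\partial L/\partial\omega\ge0$. So this motion, with $\omega=0$, solves \eqref{eq-ode}.

We have $Z=\{Q\ge\pi_0\}\times[0,1]$ and $P=Q$ on $Z$, so that \textbf{(H1)} and \textbf{(H2)} hold. If $Q$ is affine on a segment of $Z$, then $y$ and $z$ are constant on it, and either $q$ is constant or $f=1$. This gives \textbf{(H3)}. Finally, let $P(v,\omega)\le\pi$. If $v\notin C$ and $\omega<1$, increasing $\omega$ is a direction of ascent for $P$. Otherwise, $\nabla_vP$ is a positive multiple of $\nabla\widetilde Q(v)$, and $\scal{\nabla\widetilde Q(v)}{-v}\ge1-\widetilde Q(v)>0$ by concavity. This gives \textbf{(H4)}.
\end{proof}

\section{Global Convergence of the ODE}\label{sec-ode}

\subsection{General Theory}
\begin{theorem}\label{th-main}
Assume \emph{\textbf{(H1)}--\textbf{(H3)}}, and at least one of the conditions
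\begin{subequations}\label{eq-cond}
\begin{align}
d^2&>p\,(1+p)\,,\label{eq-cond-a}\\
d^2&>p\,\Big(2p_0+\frac{1+p_0}{2}\sqrt d\,\Big)\,.\label{eq-cond-b}
\end{align}
\end{subequations}
Then every bounded trajectory of \eqref{eq-ode} converges. If \emph{\textbf{(H4)}} holds too, every trajectory converges.
\end{theorem}

\begin{proof}
The last assertion will follow from Lemma~\ref{lem-bound}. Suppose that a bounded trajectory does not converge, so that \eqref{eq-speed} holds.

\smallskip\noindent\emph{Case \eqref{eq-cond-a}.}
Since $p(1+p)=2p^2+\pi p$, there is $\kappa>\pi$ such that $d^2-2p^2-\kappa p>0$. By \eqref{eq-L},
\[
-\frac{\mathrm d}{\mathrm dt}(L-\kappa\lambda)=\|\dot u\|^2-\dot\lambda^2+\kappa\dot\lambda\,.
\]
If $\dot\lambda\in[d,\pi]$, the right-hand side is at least $d(\kappa-\pi)$. If $\dot\lambda\in[-p,d]$, it is at least $d^2-2\dot\lambda^2+\kappa\dot\lambda$ by \eqref{eq-speed}. This is a concave function of $\dot\lambda$ which is positive at both $-p$ and $d$. Hence $L-\kappa\lambda$ decreases at a rate bounded away from zero, which contradicts boundedness.

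\smallskip\noindent\emph{Case \eqref{eq-cond-b}.}
We now use the fact that the distance covered inside $Z$ has to be made up for outside $Z$. To that end, we replace $L$ by a Moreau envelope whose parameter grows outside $Z$ and runs down inside.

By \eqref{eq-range}, the trajectory visits $Z$, and we may assume that $u(0)\in Z$. Let $\Omega$ be the open set of times at which $u\notin Z$. Fix $H>0$ and put
\[
\tau(t)=\max_{0\le s\le t}\int_s^t\big(H\,\one_\Omega-2\,\one_{\Omega^c}\big)\,,\qquad B=\{t:\tau(t)>0\}\,.
\]
The function $\tau$ is Lipschitz, and the open set $B$ contains $\Omega$. Almost everywhere, $\dot\tau$ equals $H$ on $\Omega$, $-2$ on $B\setminus\Omega$, and $0$ off $B$. Since $\tau(T)\ge0=\tau(0)$,
\begin{equation}\label{eq-meas}
\big|B\cap[0,T]\big|\le(1+H/2)\,\big|\Omega\cap[0,T]\big|\,.
\end{equation}
For $t\in B$, define
\[
E(t)=\min_{v\in Z}\Big(L\big(v,\lambda(t)\big)+\frac{\|u(t)-v\|^2}{2\tau(t)}\Big)\,.
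\]
This function is bounded from below and locally Lipschitz on $B$. If $s\le t$ is the last time at which $u\in Z$, then $\tau(t)\ge H(t-s)$. So the distance from $u(t)$ to $Z$ is $\OO(\tau(t))$. As $L$ is Lipschitz in $u$, it follows that $E(t)-L(x(t))=\OO(\tau(t))$. In particular, $E-L$ tends to $0$ at the end points of each component of $B$.

Let $t\in B$ be a time at which $E$, $x$ and $\tau$ are differentiable and \eqref{eq-ode} holds. Let $v$ be the minimizer at that time, and $g=(u-v)/\tau$. With $v$ frozen, the minimized expression bounds $E$ from above and touches it at $t$. Therefore
\[
\dot E=\big(\pi-P(v)\big)\dot\lambda+\scal{g}{\dot u}-\tfrac12\dot\tau\|g\|^2\,.
\]
Since $v\in Z$, the first term is at most $\beta=d\dot\lambda_++p\dot\lambda_-$, where $\dot\lambda_\pm$ are the positive and negative parts of $\dot\lambda$. On $\Omega$, the other two terms add up to at most $\|\dot u\|^2/(2H)$. On $B\setminus\Omega$, both $u$ and $v$ lie in $Z$, and
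\[
-\scal{\dot u}{u-v}\ge\scal{\nabla_uL(u,\lambda)}{u-v}\ge\scal{\nabla_uL(v,\lambda)}{u-v}\ge\scal{g}{u-v}\,.
\]
These inequalities follow respectively from \eqref{eq-ode}, from convexity, and from the optimality of $v$. They give $\scal g{\dot u}\le-\|g\|^2$. As $\dot\tau=-2$, the two terms then add up to at most $0$. Thus
\[
\dot E\le\beta+\frac{\|\dot u\|^2}{2H}\quad\text{almost everywhere on }B\,.
\]
Off $B$, we have $u\in Z$, so that \eqref{eq-L}, \eqref{eq-speed} and \eqref{eq-range} give
\[
\frac{\mathrm d}{\mathrm dt}L\le2\dot\lambda^2-d^2\le2\beta-d^2\,.
\]
We integrate over $[0,T]$. On each complete component of $B$, the increments of $L$ and $E$ are equal. A last, incomplete, component adds the term $L(x(T))-E(T)$, which is bounded from above. Since $L$ is bounded along the trajectory, \eqref{eq-meas} yields
\begin{equation}\label{eq-int}
d^2\Big(T-(1+H/2)\big|\Omega\cap[0,T]\big|\Big)\le\int_0^T\Big(2\beta+\frac{\|\dot u\|^2}{2H}\Big)\,\mathrm dt+\OO(1)\,.
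\end{equation}

Let $T\to\infty$ along a sequence for which the averages over $[0,T]$ of $\one_\Omega$, $\dot\lambda_+$ and $\dot\lambda^2$ have limits $m$, $a$ and $e$. These limits do not depend on $H$. Since $\lambda$ is bounded, the average of $\dot\lambda_-$ also tends to $a$. By \eqref{eq-L}, that of $\|\dot u\|^2$ tends to $e$. Dividing \eqref{eq-int} by $T$, we get
\begin{equation}\label{eq-avg}
d^2(1-m)\le2p_0a+\inf_{H>0}\Big(\frac{e}{2H}+\frac{d^2mH}{2}\Big)=2p_0a+d\sqrt{me}\,.
\end{equation}
It remains to bound $a$ and $me$. By \eqref{eq-range}, $dm\le a\le p(1-m)$, and in particular $m<1$. Also by \eqref{eq-range},
\[
\dot\lambda^2+d\,\one_\Omega\le(1+d)\dot\lambda_++p\dot\lambda_-\,,
\]
which on $\Omega$ is the inequality $(\dot\lambda-d)(1-\dot\lambda)\ge0$. Averaging gives $2\sqrt{dme}\le e+dm\le(1+p_0)a$. We insert these bounds in \eqref{eq-avg} and divide by $1-m$. The result contradicts \eqref{eq-cond-b}.
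\end{proof}

\begin{remark}
Differentiating a Moreau envelope with respect to its parameter is a standard device for gradient flows \cite[\S3.1]{AGS}, and the set $B$ is that of F.~Riesz's rising sun lemma. The scaling can be read from the proof of Theorem~\ref{th-cycle}. For small $p_0$, one unit of multiplier is spent over a distance of about $d/p$ inside $Z$, and it is regained over a distance of at most about $1/(2\sqrt d)$ outside. The two distances agree when $p=2d^{3/2}$.
\end{remark}

\subsection{Boundedness of the Multiplier}
We need a Lyapunov function which is compatible with the projection $\Pi$ onto $\XX$, so that it can serve again in \S\ref{sec-sto}. Following Davis and Drusvyatskiy \cite{DD}, we build it from the Moreau envelope of a weakly convex function.

\begin{lemma}\label{lem-bound}
Under \emph{\textbf{(H1)}} and \emph{\textbf{(H4)}}, there are a $C^1$ function $W(x)=\lambda^2/2+\varphi(u)$ and constants $K,\eta>0$ such that, for all $x\in\XX$ and $\psi\in\RR^{n+1}$,
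\begin{equation}\label{eq-W}
-\scal{\nabla W(x)}{\Psi(x)}\le K-\eta\lambda\,,\qquad
W\big(\Pi(x-\psi)\big)\le W(x)-\scal{\nabla W(x)}{\psi}+K\|\psi\|^2\,.
\end{equation}
Moreover, all trajectories of \eqref{eq-ode} are bounded.
\end{lemma}

\begin{proof}
Let $\ell>0$ be a Lipschitz constant of $\nabla P$. For $M>0$, put
\[
\varphi(u)=M\min_{v\in\Uad}\big(\ell\|v-u\|^2-P(v)\big)\,.
\]
The minimized function is strongly convex. Its minimizer $\hat u$ is therefore unique and continuous in $u$, and $\nabla\varphi(u)=2M\ell(u-\hat u)$. For $u\in\Uad$, optimality gives $\scal{\nabla P(\hat u)}{\hat u-u}\ge2\ell\|\hat u-u\|^2$, whence $\scal{\nabla P(u)}{\hat u-u}\ge\ell\|\hat u-u\|^2$. Thus
\[
-\scal{\nabla W}{\Psi}\le2M\ell\scal{\hat u-u}{\nabla J(u)}+\lambda\big(\pi-P(u)-2M\ell^2\|\hat u-u\|^2\big)\,.
\]
By \textbf{(H4)}, $\hat u\ne u$ whenever $P(u)\le\pi$. By compactness, for $M$ large the coefficient of $\lambda$ is at most some $-\eta<0$ on $\Uad$. This is the first inequality.

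For the second, use $\hat u$ as a trial point in the minimum defining $\varphi$ at the new point. The projection increases neither the distance to $\hat u$ nor the absolute value of the multiplier, and it suffices to expand the squares.

Finally, $\scal{\nabla W(x)}{\nu}\ge0$ for $\nu\in\mathcal N(x)$. So $\dot W\le K-\eta\lambda$ along trajectories, and $W$ decreases whenever it is large.
\end{proof}

\subsection{The Critical Risk}
Let $p_c(p_0)$ be the infimum of the risks $p\in(0,p_0)$ for which some problem satisfying \textbf{(H1)}--\textbf{(H4)}, in some dimension, has a trajectory that does not converge.

\begin{corollary}
The critical risk satisfies \eqref{eq-main}. Moreover, $1/8\le p_c(1/2)\le0.31$.
\end{corollary}

\begin{proof}
Condition \eqref{eq-cond-a} is equivalent to $p<p_0^2/(1+2p_0)$. Condition \eqref{eq-cond-b} is equivalent to
\[
p<\frac{2d^{3/2}}{1+p_0+4p_0/\sqrt d}\,.
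\]
Uniformly for $p\le3p_0^{3/2}$, we have $d=p_0\big(1+\OO(\sqrt{p_0})\big)$. The right-hand side above and that of \eqref{eq-cycle} are then both equal to $2p_0^{3/2}+\OO(p_0^2)$, and Theorems~\ref{th-cycle} and~\ref{th-main} give \eqref{eq-main}. For $p_0=1/2$ and $p=0.31$, the right-hand side of \eqref{eq-cycle} is less than $0.307$.
\end{proof}

\section{Convergence Analysis of the Stochastic Algorithm}\label{sec-sto}

\subsection{The Algorithm}
Given independent samples $\xi^k$ of $\xi$, the algorithm of \cite[\S6]{ACV} is
\begin{subequations}\label{eq-algo}
\begin{align}
u^{k+1}&=\Pi_{\Uad}\Big(u^k-\varepsilon^k\big(\nabla_uj(u^k,\xi^{k+1})-\lambda^k\,\widehat{\nabla P}(u^k,\xi^{k+1})\big)\Big)\,,\\
\lambda^{k+1}&=\max\Big(0,\ \lambda^k+\rho^k\big(\pi-\widehat P(u^{k+1},\xi^{k+1})\big)\Big)\,.
\end{align}
\end{subequations}
Let $h$ be a continuous even probability density with compact support, and let
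\[
I(u,\xi)=\one_{\{\theta(u,\xi)\le\alpha\}}\,,\qquad I_r(u,\xi)=\int h(s)\,\one_{\{\theta(u,\xi)\le\alpha+rs\}}\,\mathrm ds\,.
\]
At stage $k$, the estimate $\widehat P$ is either $I$ or $I_{r^k}$. The estimate $\widehat{\nabla P}$ is either $\nabla_uI_{r^k}$ (convolution), or the vector of symmetric difference quotients of $I(\cdot,\xi)$ with increment $r^k$ (finite differences). As in \cite{ACV}, we take
\[
\varepsilon^k=\frac{a_1}{b_1+k}\,,\qquad\rho^k=\frac{a_2}{b_2+k}\,,\qquad r^k=a_3k^{-1/5}\,,
\]
where the positive constants are arbitrary. We add one regularity assumption.
\begin{description}
\item[(H5)] On a fixed neighborhood of $\Uad$, the functions $j(\cdot,\xi)$ and $\theta(\cdot,\xi)$ are $C^1$, with gradients bounded by some $G(\xi)$ such that $\EE\,G^2<\infty$. The function $F(u,a)=\PP(\theta(u,\xi)\le a)$ has a Lipschitz gradient near $\Uad\times\{\alpha\}$.
\end{description}

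\subsection{Convergence}
\begin{theorem}\label{th-sto}
Assume \emph{\textbf{(H1)}--\textbf{(H5)}}. Assume also that every trajectory of the ODE with step ratio $\rho=a_2/a_1$ converges, which is the case under either condition \eqref{eq-cond}. Then, from any initial point, the iterates \eqref{eq-algo} converge almost surely to a Kuhn-Tucker pair $(u^\sharp,\lambda^\sharp)$, and $u^\sharp$ is a global solution of \eqref{eq-pb}.
\end{theorem}

The proof follows the ODE method \cite{KY,Ben}. We give the details because the multiplier is not truncated and $\Uad$ is a general convex set.

\begin{proof}
After the rescaling of \S\ref{sec-ass}, we may assume that $a_1=a_2$. Write \eqref{eq-algo} as $x^{k+1}=\Pi(x^k-\varepsilon^k\psi^k)$, and let $e^k=\psi^k-\Psi(x^k)$. Let $\mathcal F^k$ be generated by the samples up to $\xi^k$. The letter $K$ denotes quantities which do not depend on $k$.

\smallskip\noindent\emph{Bias and variance.}
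Since $0\le\widehat P\le1$, we have the deterministic bound $\lambda^k=\OO(\log k)$. Hence, for large $k$,
\begin{equation}\label{eq-psi}
\|\psi^k\|\le K\big(1+G(\xi^{k+1})\big)\,k^{1/5}\log k\,.
\end{equation}
The mean of $\widehat{\nabla P}(u,\xi)$ is either $\int h(s)\nabla_uF(u,\alpha+r^ks)\,\mathrm ds$ or a vector of difference quotients of $P$. In both cases, it is $\nabla P(u)+\OO(r^k)$ uniformly in $u$.

In the dual step, $u^{k+1}$ depends on $\xi^{k+1}$. The event $G(\xi^{k+1})>k^{1/10}$ has probability $\OO(r^k)$. Outside this event, \eqref{eq-psi} gives
\[
|\theta(u^{k+1},\xi^{k+1})-\theta(u^k,\xi^{k+1})|=\OO(k^{-3/5}\log k)\,,
\]
so that $\widehat P(u^{k+1},\xi^{k+1})$ lies between the indicators of the two events $\theta(u^k,\xi^{k+1})\le\alpha\pm Kr^k$. Its conditional mean is thus $P(u^k)+\OO(r^k)$. As $\rho^k/\varepsilon^k=1+\OO(1/k)$, we obtain
\[
\EE(e^k\mid\mathcal F^k)=\OO(k^{-1/5}\log k)\,,\qquad\EE(\|\psi^k\|^2\mid\mathcal F^k)=\OO(k^{2/5}\log^2k)\,.
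\]
By the convergence theorem for $L^2$ martingales, the series
\begin{equation}\label{eq-series}
\sum\varepsilon^ke^k\,,\quad\sum\varepsilon^k\scal{e^k}{x^k}\,,\quad\sum\varepsilon^k\scal{e^k}{\nabla W(x^k)}\,,\quad\sum(\varepsilon^k)^2\|\psi^k\|^2
\end{equation}
converge almost surely (the last one simply has a finite expectation). From now on, we fix a realization for which they converge.

\smallskip\noindent\emph{Boundedness.}
By \eqref{eq-W} and \eqref{eq-series}, $W(x^{k+1})\le W(x^k)+\varepsilon^k(K-\eta\lambda^k)+\delta^k$, where $\sum\delta^k$ converges. Sum this inequality from the last previous index at which $\lambda\le K/\eta$, or from the first index if there is none. This shows that $W(x^k)$ is bounded, and so is $x^k$.

\smallskip\noindent\emph{Comparison with the ODE.}
Fix $T>0$. Let $y(\cdot)$ be the trajectory issued from $x^m$, and let $y^k=y(\varepsilon^m+\dots+\varepsilon^{k-1})$ as long as this time is at most $T+1$. On $[0,T+1]$, the function $y$ is bounded and Lipschitz, uniformly in $m$. From \eqref{eq-ode} and from the nonexpansiveness of $\Pi$,
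\begin{align*}
\|y^{k+1}-x^{k+1}\|^2&\le\|y^k-x^{k+1}\|^2-2\varepsilon^k\scal{\Psi(y^k)}{y^k-x^{k+1}}+K(\varepsilon^k)^2\,,\\
\|y^k-x^{k+1}\|^2&\le\|y^k-x^k\|^2+2\varepsilon^k\scal{\psi^k}{y^k-x^k}+(\varepsilon^k)^2\|\psi^k\|^2\,.
\end{align*}
Since $\|x^{k+1}-x^k\|\le\varepsilon^k\|\psi^k\|$, the quantity $\Delta^k=\|y^k-x^k\|^2$ satisfies
\[
\Delta^{k+1}\le(1+K\varepsilon^k)\Delta^k+2\varepsilon^k\scal{e^k}{y^k-x^k}+K(\varepsilon^k)^2\big(1+\|\psi^k\|^2\big)\,.
\]
The partial sums of the last two terms, starting at $m$, tend to $0$ uniformly as $m\to\infty$. This follows from \eqref{eq-series}, after an Abel summation for the term in $y^k$, whose total variation is bounded. Gronwall's lemma then gives $\max_k\Delta^k\to0$.

\smallskip\noindent\emph{Identification of the limit.}
Let $0<\delta<\delta_0$. The sets of initial points which are at distance less than $\delta$ from $S$ at time $t$ are open in $\XX$. They increase with $t$ by Lemma~\ref{lem-zone}(iv), and they cover $\XX$. One of them, say for $t=T$, therefore contains the whole bounded sequence $(x^k)$. For large $k$, choose $m$ with $T\le\varepsilon^m+\dots+\varepsilon^{k-1}\le T+1$. The previous step gives $\limsup\mathrm{dist}(x^k,S)\le\delta$. Hence $\mathrm{dist}(x^k,S)\to0$.

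Let $x^\sharp\in S$ be a cluster point. For large $k$, we have $u^k\in Z$, and \eqref{eq-mono} gives $\scal{\Psi(x^k)}{x^k-x^\sharp}\ge\scal{\Psi(x^\sharp)}{x^k-x^\sharp}\ge0$. Thus
\[
\|x^{k+1}-x^\sharp\|^2\le\|x^k-x^\sharp\|^2-2\varepsilon^k\scal{e^k}{x^k-x^\sharp}+(\varepsilon^k)^2\|\psi^k\|^2\,.
\]
By \eqref{eq-series}, $\|x^k-x^\sharp\|$ has a limit, which must be $0$.
\end{proof}

\section{Application to Gaussian Constraints}\label{sec-gauss}
In this section, $J$ is convex, \textbf{(H1)} is assumed, and $\Phi$ is the standard normal distribution function.

\subsection{Jointly Convex Failure Conditions}
\begin{proposition}\label{prop-gauss}
Let $\xi$ be Gaussian, let $\theta$ be jointly convex in $(u,\xi)$, and let $0<P<1$ on $\Uad$. If $\pi>1/2$, then \emph{\textbf{(H2)}--\textbf{(H4)}} hold with $\pi_0=1/2$. Consequently, if $\pi>7/8$, every trajectory of \eqref{eq-ode} converges, and under \emph{\textbf{(H5)}} so does algorithm \eqref{eq-algo}, almost surely.
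\end{proposition}

\begin{proof}
Ehrhard's inequality \cite{Ehr} states that, for a Gaussian measure $\gamma$, convex sets $A,B$ of positive measure and $t\in[0,1]$,
\[
\Phi^{-1}\big(\gamma(tA+(1-t)B)\big)\ge t\,\Phi^{-1}\big(\gamma(A)\big)+(1-t)\,\Phi^{-1}\big(\gamma(B)\big)\,.
\]
Applied to the sets $\{\theta(u,\cdot)\le\alpha\}$, it shows that $g=\Phi^{-1}\circ P$ is concave. We have $Z=\{g\ge0\}$, and $\Phi$ is increasing and strictly concave on $\RR_+$. This gives \textbf{(H2)} and the second alternative of \textbf{(H3)}. If $P(u)\le\pi<P(v)$, then $\scal{\nabla g(u)}{v-u}\ge g(v)-g(u)>0$, which gives \textbf{(H4)}. For $p_0=1/2$, condition \eqref{eq-cond-a} is $p<1/8$.
\end{proof}

\subsection{Random Coefficients}
As stressed in \cite{ACV}, joint convexity fails when the decision multiplies the noise. A convex zone may exist nonetheless.

\begin{proposition}\label{prop-bilin}
Let $\theta(u,\xi)=\scal\xi u$, $\alpha>0$ and $0\in\Uad$. Let $\xi$ be Gaussian with mean $m$ and invertible covariance $\Sigma$, and put $\mu=\|\Sigma^{-1/2}m\|$. Then \emph{\textbf{(H2)}--\textbf{(H4)}} hold for $\pi>\pi_0=\Phi(\mu+\sqrt2)$.
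\end{proposition}

\begin{proof}
These assumptions are invariant under linear changes of variable, so let $\Sigma$ be the identity. Then $P$ is smooth, $P(0)=1$, and $P=\Phi(g)$ elsewhere, with $g=(\alpha-\scal mu)/\|u\|$. The set $\{P\ge\pi_0\}\subset\RR^n$ is the ellipsoid $(\mu+\sqrt2)\|u\|+\scal mu\le\alpha$.

Let $u\neq0$ be interior to this ellipsoid, and let $e=u/\|u\|$. Write a nonzero direction as $v=v_1e+v_2$, with $v_2\perp e$, and put $A=(g+\scal me)v_1+\scal m{v_2}$. Differentiating the identity $g\|u\|=\alpha-\scal mu$ twice along $v$ gives $\|u\|g'=-A$ and $\|u\|^2g''=2Av_1-g\|v_2\|^2$. Hence
\[
\|u\|^2P''/\Phi'(g)=2Av_1-g\,(A^2+\|v_2\|^2)\,.
\]
Since $g+\scal me>\sqrt2$, we have $A^2+\|v_2\|^2>0$ and
\[
2Av_1\le\frac{2A^2+2\mu|A|\,\|v_2\|}{\sqrt2}\le(\sqrt2+\mu)(A^2+\|v_2\|^2)\,.
\]
Thus $P''<0$, and $P$ is strictly concave on the ellipsoid. This gives \textbf{(H2)} and \textbf{(H3)}. Finally, $\scal{\nabla P(u)}{-u}=\alpha\,\Phi'(g)/\|u\|>0$ for $u\ne0$, which gives \textbf{(H4)}.
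\end{proof}

For centered coefficients, $p_0\approx0.0786$. Condition \eqref{eq-cond-a} then requires $p<0.0054$, whereas \eqref{eq-cond-b} holds for all $p\le0.014$. The usual level $\pi=0.99$ is thus covered, in every dimension, by the second condition only.

\subsection{Back to the Scalar Example}
Example \eqref{eq-ex} has $\pi=0.7<7/8$. However, its ODE is a Li\'enard system, whose half-orbits can be compared by the method of Filippov \cite{Fil}. This gives the exact threshold for constraints of that form.

\begin{proposition}\label{prop-scalar}
Let $n=1$ and $P(u)=\PP(u\le\xi)$, with $\xi$ a nondegenerate normal variable. If $\pi>1/2$, every trajectory of \eqref{eq-ode} converges. For every $\pi<1/2$, this fails for some problem with a linear cost.
\end{proposition}

\begin{proof}
After an affine change of variable and a rescaling, $P=\Phi$. Put $\bar u=\Phi^{-1}(\pi)$. If $\pi<1/2$, $J(u)=u$ and $\bar u$ is interior to $\Uad$, the unique equilibrium is $(\bar u,1/\Phi'(\bar u))$. The Jacobian of the field there has trace $-\bar u>0$ and a positive determinant, so this equilibrium is repelling.

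Now let $\pi>1/2$, and suppose that some trajectory does not converge. It is bounded, by Proposition~\ref{prop-gauss} and Lemma~\ref{lem-bound}. By Lemma~\ref{lem-zone}, $u<0$ at arbitrarily late times. We also have $u>\bar u$ at arbitrarily late times. Otherwise $\pi-P(u)$ would be eventually nonnegative, integrable and Lipschitz, and $u$ would tend to $\bar u>0$.

Let $\Lambda=J'/\Phi'$. At $u=\bar u$, the velocity $\dot u=\Phi'(\bar u)(\lambda-\Lambda(\bar u))$ is not zero, since the trajectory meets no equilibrium. So the trajectory crosses $\bar u$ infinitely often, transversally, downwards and upwards in turn. A downward crossing requires $J'(\bar u)>0$.

Put $G(u)=\int_{\bar u}^u(\Phi-\pi)/\Phi'$. By symmetry, $G(-a)-G(a)=(\pi-\frac12)\int_{-a}^a1/\Phi'>0$ for $a>0$. Suppose that $u_-<\bar u<u_+$, and that $u_-\ge0$ or $G(u_-)\le G(u_+)$. Since $G$ increases on $[\bar u,\infty)$, we get $|u_-|<u_+$. As $J'$ is nondecreasing and positive at $u_+$, it follows that
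\begin{equation}\label{eq-fil}
\Lambda(u_-)<\Lambda(u_+)\,.
\end{equation}

Consider three consecutive crossings, downward, upward and downward, with multipliers $\lambda_1,\lambda_2,\lambda_3$. We claim that $\lambda_3>\lambda_1$. If not, each of the two arcs between these crossings contains a graph over $\lambda\in(\lambda_1,\lambda_2)$, say $u_-(\lambda)$ and $u_+(\lambda)$. The projection onto $\Uad$ can only decrease $G$, so
\[
\frac{\mathrm d}{\mathrm dt}G(u)\le\big(\Phi(u)-\pi\big)\big(\lambda-\Lambda(u)\big)\,.
\]
Divide by $\dot\lambda=\pi-\Phi(u)$, which is positive on the first graph and negative on the second. The function $\Delta(\lambda)=G(u_-)-G(u_+)$ then satisfies $\Delta'\le\Lambda(u_-)-\Lambda(u_+)$. By \eqref{eq-fil}, this bound is negative near $\lambda_1$ and wherever $\Delta\le0$. Since $\Delta(\lambda_1+)\le0$, the function $\Delta$ is negative and decreasing on the whole interval. This contradicts $\Delta(\lambda_2-)=0$ and proves the claim.

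The multipliers at downward crossings thus increase to some $\lambda_\infty\le\Lambda(\bar u)$. The trajectory issued from $(\bar u,\lambda_\infty)$ does not converge, for otherwise ours would, by Lemma~\ref{lem-zone}(iv). So it starts with a downward crossing, and by the claim its next downward crossing has a multiplier larger than $\lambda_\infty$. By continuous dependence, so do the late downward crossings of our trajectory. This is a contradiction.
\end{proof}

\begin{remark}\label{rem-slow}
Example \eqref{eq-ex} is posed on the whole line, with $\dot u=1-u-\lambda f(u)$, where $f$ is the density of $\xi$. Its trajectories are nevertheless bounded. Indeed, $u\le u_M=\max(u(0),1)$, and $\dot u\le-1$ on $[-3,u_M]$ when $\lambda$ is large, while $\lambda$ does not increase for $u\le-3$. This bounds $\lambda$, and then $u$. Proposition~\ref{prop-scalar}, applied on a large interval, shows that the basin of attraction is the whole half-plane $\lambda\ge0$. It includes the grey zone of \cite[Fig.~2]{ACV}.

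This does not diminish the practical warning given there. To leave the valley from $(1,0)$, the multiplier must reach $\max_{0\le u\le1}(1-u)/f(u)$, which exceeds $10^{191}$.
\end{remark}

\section{Conclusions}
Under a probability constraint, the Arrow-Hurwicz algorithm does not need a saddle point in order to converge from everywhere. It is enough that the accepted risk be small compared with the risk $p_0$ at which concavity is lost. The critical order is $2p_0^{3/2}$, whereas $p<p_0$ is sufficient for local stability. In between, an attracting solution may coexist with a periodic trajectory.

Several questions remain open. The critical risk is determined only asymptotically, and the example of Theorem~\ref{th-cycle} is not designed to be Gaussian or log-concave. For the jointly convex Gaussian class in arbitrary dimension, we only know that the best confidence threshold lies between $1/2$ and $7/8$. Our results give no bound on the length of the transient, which can be enormous (Remark~\ref{rem-slow}). Finally, we have not considered several probability constraints with separate multipliers, nor discontinuous probability functions such as the one created by the riskless asset in the portfolio example of \cite{ACV}.

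\end{document}
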